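# The cost of eliminating subtours of size three in formulations for the Steiner tree problem with hop constraints

Claude

*Autonomous unpublished manuscript*

Fortz, Gouveia and Moura showed that lifting one family of constraints makes the arc-based hop-indexed model imply all generalized subtour elimination constraints of size two. The model keeps its size, $O(n^2H)$ for $n$ nodes and hop limit $H$. We show that size three is as expensive as all sizes together. If $H\ge 3$, the graph is complete and a constant fraction of the nodes are Steiner nodes, then every linear model implying the constraints of size three has $\Omega(n^3)$ inequalities, whatever variables it uses. On the complete graph, with any terminals and $3\le H\le n/2$, implying the layered graph cuts on three nodes takes $\Omega(n^3H)$ inequalities. Both bounds are tight.

The first bound depends on the presence of Steiner nodes. For spanning trees, with any hop limit, we construct a model with $O(n^2\log^2 n)$ variables and constraints that implies all subtour elimination constraints of size three.

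**KEYWORDS**

Steiner tree, hop constraint, subtour elimination, layered graph, extended formulation, nonnegative rank

---

Let $G=(N_0,A)$ be a directed graph on $N_0=\{0,1,\dots,n\}$ with nonnegative arc costs, let $R\ni 0$ be a set of terminals, and let $H$ be a hop limit. A *feasible tree* is an arborescence with root $0$ and depth at most $H$ that contains $R$. The hop-constrained Steiner tree problem (HSTP) asks for a cheapest feasible tree. The nodes outside $R$ are the *Steiner nodes*, and $R=N_0$ is the *spanning case*.

Models for the HSTP range from small node-based ones [6, 14] to the strong layered graph model of Gouveia, Simonetti and Uchoa [5]. Fortz, Gouveia and Moura [2] proved that the arc-based model $AH$ of Gouveia [4] dominates a node-based model adapted from [14]. They also proved [2, Proposition 6] that a lifted version, $sAH$, implies the generalized subtour elimination constraints of size two. Since $sAH$ is no larger than $AH$ and was the fastest model in their tests, they recommend lifting constraints in preference to adding new ones. They leave open what else $sAH$ implies, and note that its lifted constraints are simple layered graph cuts.

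We ask whether any model of about the size of $sAH$ can go one step further, from two nodes to three. With many Steiner nodes the answer is no, unless $H$ is of order $n$ or $H\le 2$. On a complete graph with $\Omega(n)$ Steiner nodes and $H\ge3$, the constraints of size three require $\Omega(n^3)$ inequalities (Proposition 3). The layered graph cuts on three nodes of the complete graph require $\Omega(n^3H)$ inequalities for $3\le H\le n/2$, even in the spanning case (Proposition 5). Multicommodity flow models of these sizes already imply the respective constraints for all node sets. In contrast, in the spanning case the $\binom n3$ subtour elimination constraints of size three follow from $O(n^2\log^2n)$ inequalities (Propositions 6 and 8).

The closest earlier work concerns the spanning tree polytope, which has a formulation of size $O(n^3)$ [10]. Khoshkhah and Theis [8] showed that rectangle covering arguments cannot give a lower bound beyond $O(n^2\log n)$. Pokutta [13] proved that formulations invariant under relabelling the nodes need $\binom n3$ inequalities, and the sets of size three suffice for this. Pelleriti and Pokutta [12] recently obtained a near-cubic lower bound with no symmetry assumption. Our lower bounds do not improve their result on that polytope, because ours need Steiner nodes or hop-indexed cuts. In those settings they give the exact order, from sets of three nodes alone. Our construction settles a test case proposed in the first version of [12]: the rows of size three of the spanning tree slack matrix have nonnegative rank $O(n^2\log^2n)$.

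We write $N_1=N_0\setminus\{0\}$, $R_1=R\setminus\{0\}$, $H_1=\{1,\dots,H\}$ and $H_2=\{2,\dots,H\}$. As in the graphs generated in [2], we assume that $A$ consists of all arcs $(0,j)$, $j \in N_1$, and of both orientations of the edges of an undirected graph $(N_1,E)$. For $S\subseteq N_1$, $x(S)$ denotes the sum of $x_{ij}$ over the arcs with both ends in $S$. The expression $[P]$ equals $1$ if $P$ holds and $0$ otherwise.

## 1 | ARC-BASED MODELS AND THEIR CUTS

The binary variables $y_j$, $x_{ij}$ and $z_{ij}^h$ state that node $j$ is in the tree, that arc $(i,j)$ is in the tree, and that this arc is used with $j$ at depth $h$. We abbreviate $v_j^1=z_{0j}^1$ and $v_j^h=\sum_{(i,j)\in A,\,i\ne0}z_{ij}^h$ for $h\in H_2$. Model $AH$ consists of $y_j=1$ for $j\in R_1$ and

$$\sum_{(i,j)\in A}x_{ij}=y_j \qquad j\in N_1, \tag{1}$$

$$x_{0j}=z_{0j}^1\quad j\in N_1,\qquad\quad x_{ij}=\sum_{h\in H_2}z_{ij}^h \quad (i,j)\in A,\ i\ne 0, \tag{2}$$

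$$z_{ij}^h\le v_i^{h-1}\qquad (i,j)\in A,\ i\neq0,\ h\in H_2. \tag{3}$$

Model $sAH$ lifts (3), for $h\ge3$, to

$$z_{ij}^h+z_{ji}^{h-1}\le v_i^{h-1}. \tag{4}$$

The generalized subtour elimination constraints (see, e.g., [3]) are

$$x(S)\le\sum_{i\in S\setminus\{k\}}y_i\qquad k\in S\subseteq N_1. \tag{5}$$

Those with $|S|=2$ follow from $sAH$. Those of size three read

$$x(\{i,j,k\})\le y_i+y_j. \tag{6}$$

They do not follow from $sAH$. For $n=H=3$ and $R=N_0$ on the complete graph, giving every $z$ variable the value $1/5$ satisfies (1)–(4), but then $x(N_1)=12/5$.

The layered graph cuts [5] are the hop-indexed counterpart of (5). For $W\subseteq N_1\times H_1$ and $k\in N_1$, we write them as

$$\sum_{(i,h-1)\in W,\ (j,h)\in W}z_{ij}^h\ \le\sum_{(i,h)\in W,\ i\ne k}v_i^h. \tag{7}$$

Constraint (4) is the case $W=\{(j,h-2),(i,h-1),(j,h)\}$, $k=j$, which involves two nodes of $G$. With three distinct nodes, the set $W=\{(i,h-1),(j,h),(k,h),(k,h+1)\}$ gives

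$$z_{ij}^h+z_{ik}^h+z_{jk}^{h+1}\le v_i^{h-1}+v_j^h\qquad 2\le h\le H-1. \tag{8}$$

From now on, a *model* is any finite system of linear equations and inequalities in $x$, $y$ and arbitrary further real variables, such that the vector $(x,y)$ of every feasible tree extends to a solution. When (7) or (8) is discussed, we require the same of $(x,y,z)$. A model may depend on $G$, $R$ and $H$, but not on the costs. It *implies* an inequality if all its real solutions satisfy it. Our lower bounds count inequalities only, including variable bounds. Equations are free.

Standard flow models [3, 15] give the upper bounds. Sending $y_k$ units from $0$ to $k$ under capacities $x$, separately for each $k$, takes $O(n^3)$ variables and constraints. Adding the conservation equations over $S$ and using (1) yields (5). In the same way, (7) follows from one flow per $k$ in the layered graph, with capacities $z$ and demand $v_k^h$ at $(k,h)$. This takes $O(n^3H)$ variables and constraints.

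## 2 | LOWER BOUNDS

Both lower bounds come from one matrix. We study it first, and then find it among the slacks of (6) and of (8).

### 2.1 | A matrix indexed by triples

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that add up to it. The following fact is due to Yannakakis [16].

**Proposition 1** *Suppose that a model with $M$ inequalities implies affine inequalities $f_r\ge0$, each of which is tight at some feasible tree. Then, for any family of feasible trees $T$, the matrix with entries $f_r(T)$ has nonnegative rank at most $M$.*

**Proof** Let $g_1\ge0,\dots,g_M\ge0$ be the inequalities of the model. By the affine Farkas lemma, $f_r=\lambda_{r0}+\sum_{m=1}^M\lambda_{rm}g_m$ holds at all solutions, for some $\lambda_{rm}\ge0$. Evaluating at a tight tree gives $\lambda_{r0}=0$. Fix a solution $\hat T$ extending each tree $T$. Then $f_r(T)=\sum_m\lambda_{rm}g_m(\hat T)$, which is a sum of $M$ nonnegative matrices of rank at most one. $\square$

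Let $\mathcal F\subseteq I\times J\times K$ be a set of triples. We define a matrix $D_{\mathcal F}$, with rows $(i,j,k)\in\mathcal F$ and columns $(i',j',k')\in\mathcal F$, by the entries

$$[\,i=i',\ j\ne j',\ k=k'\,]+[\,i\ne i',\ j=j',\ k\ne k'\,]. \tag{9}$$

A *group* consists of all triples of $\mathcal F$ with a given pair $(i,k)$.

**Proposition 2** *The nonnegative rank of $D_{\mathcal F}$ is at least half the number of triples that are not alone in their group.*

**Proof** For a matrix $B$ indexed like $D_{\mathcal F}$, let $B^\circ$ be obtained by setting to zero all entries whose row and column lie in different groups. The map $B\mapsto B^\circ$ is linear.

The matrix $D_{\mathcal F}^\circ$ is block diagonal. A group with $d$ triples contributes a $d\times d$ block with zeros on the diagonal and ones elsewhere, which is nonsingular for $d\ge2$. Hence the rank of $D_{\mathcal F}^\circ$ is the number of triples that are not alone in their group.

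It now suffices to show that $B^\circ$ has rank at most two whenever $B=ab^{\top}$, with $a,b\ge0$, is entrywise at most $D_{\mathcal F}$. Each block of $B^\circ$ has rank at most one. Suppose that three blocks are nonzero. In block $l=1,2,3$, choose a row where $a$ is positive and a column where $b$ is positive, and let $j_l$ and $j'_l$ be their middle indices. All nine entries of $D_{\mathcal F}$ in these rows and columns are positive. By (9), this means that $j_l\ne j'_l$ for every $l$, and that $j_l=j'_m$ whenever $l\ne m$. But then $j_1=j_2'=j_3=j_1'$, a contradiction. $\square$

### 2.2 | Subtour elimination constraints

The next proposition is our main lower bound. It applies to every graph of the form fixed in the introduction.

**Proposition 3** *Let $H\ge3$, and let $\tau$ be the number of triangles of $(N_1,E)$ that contain at least two Steiner nodes. Every model that implies (6) has at least $\tau/9-|E|/2$ inequalities. In particular, it has $\Omega(n^3)$ inequalities if the graph is complete and has $\Omega(n)$ Steiner nodes.*

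**Proof** We partition $N_1$ into sets $I$, $J$ and $K$. The terminals go to $K$, and each Steiner node goes to one of the three sets independently and uniformly at random. A triangle with two or three Steiner nodes meets all three sets with probability $2/9$. We can therefore fix a partition for which the set $\mathcal F$ of triangles $(i,j,k)\in I\times J\times K$ has at least $2\tau/9$ elements.

For $(i',j',k')\in\mathcal F$, we build a tree from the path $0,i',j',k'$. Every other node of $K$ is attached to $i'$ if it is adjacent to $i'$, and to the root otherwise. No other node of $I\cup J$ is used. The tree contains $R$ and has depth three, so it is feasible.

Take $(i,j,k)\in\mathcal F$. If $i=i'$, then $k$ is adjacent to $i'$. The slack of (6) at this tree is therefore

$$[i=i']+[j=j']-[i=i',\,j=j']-[i=i',\,k\ne k']-[j=j',\,k=k']. \tag{10}$$

This is zero if both or neither of $i=i'$ and $j=j'$ hold. It equals $[k=k']$ if only $i=i'$ holds, and $[k\ne k']$ if only $j=j'$ holds. Thus (10) equals (9), and every row is tight at its own tree.

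Different groups correspond to different edges $\{i,k\}$, so at most $|E|$ triples are alone in their group. Propositions 1 and 2 give the bound $(2\tau/9-|E|)/2$. Finally, a complete graph with $s$ Steiner nodes has $\tau\ge\binom s2(n-2)/3$. $\square$

Writing out (6) for these triangles takes $3\tau$ inequalities. Hence, once $\tau\ge9|E|$, no lifting and no new variables can save more than a constant factor. The same argument can be stated in terms of linear programming bounds.

**Proposition 4** *Let $H\ge3$ and let the graph be complete, with $s\ge4$ Steiner nodes. For every model with fewer than $|R_1|\lfloor s^2/4\rfloor/2$ inequalities, there are arc costs in $\{0,1\}$ for which its linear programming bound is below the optimal value, while $AH$ with (6) attains the optimal value.*

**Proof** Take $K=R_1$, split the Steiner nodes evenly into $I$ and $J$, and let $\mathcal F=I\times J\times K$. Then $|\mathcal F|=|R_1|\lfloor s^2/4\rfloor$, and no triple is alone in its group.

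For $(i,j,k)\in\mathcal F$, give cost $1$ to the arcs entering $S=\{i,j,k\}$ and cost $0$ to the others. Under (1) and $y_k=1$, the cost equals one plus the slack of (6). Both the optimal value and the bound of $AH$ with (6) are thus equal to $1$. A model that attains this value for all triples implies the inequalities "cost $\ge1$". Their slacks at the trees of the previous proof form $D_{\mathcal F}$, so the model has at least $|\mathcal F|/2$ inequalities. $\square$

The trees in this last proof have no Steiner leaves. Proposition 4 therefore also covers models that exclude trees with such leaves.

### 2.3 | Layered graph cuts

In the layered graph, placing a node at another depth has the same effect as leaving it out. Steiner nodes are no longer needed, and each depth contributes separately.

**Proposition 5** *Let the graph be complete, let $R$ be arbitrary, and suppose that $H\ge3$ and $p=\lfloor(n-H+1)/3\rfloor\ge2$. Every model that implies (8) has at least $(H-2)p^3/2$ inequalities. For $3\le H\le n/2$ this is $\Omega(n^3H)$.*

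**Proof** Choose disjoint sets $I,J,K\subseteq\{H,\dots,n\}$ of size $p$, and let $\mathcal F=I\times J\times K$. For $(i',j',k')\in\mathcal F$ and $2\le h'\le H-1$, consider the spanning tree made of

- the path $0,1,\dots,H-1$;
- the arcs $(h'-2,i')$, $(i',j')$ and $(j',k')$;
- the arcs $(i',k)$ for $k\in K\setminus\{k'\}$;
- an arc from node $H-1$ to every remaining node.

The nodes $i'$, $j'$ and $k'$ have depths $h'-1$, $h'$ and $h'+1$. The other nodes of $K$ have depth $h'$, and the other nodes of $I\cup J$ have depth $H$. The tree is feasible.

Consider (8) for $(i,j,k)\in\mathcal F$ and index $h$. If $h\ne h'$, all its terms vanish at this tree. If $h=h'$, its slack is (10). The slack matrix is therefore block diagonal, with $H-2$ copies of $D_{\mathcal F}$. A nonnegative rank-one matrix below it is supported within one copy, so the nonnegative ranks of the copies add up. Each is at least $p^3/2$ by Proposition 2, and Proposition 1 completes the proof. $\square$

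## 3 | A SMALL MODEL FOR THE SPANNING CASE

Let $R=N_0$, so that (6) becomes

$$x(S)\le2\qquad S\subseteq N_1,\ |S|=3. \tag{11}$$

By Proposition 5, imposing the cuts (8) is not a cheap route to (11). We use node potentials in the style of Miller, Tucker and Zemlin [11] instead. The potential of a node will depend on short fingerprints of the other two nodes of the triangle.

Two ingredients are borrowed. The first is colour-coding [1], which Kaibel, Pashkovich and Theis [7] used to build small asymmetric formulations. The second is the use of codes to test equality, as in communication complexity [9]. Compressing the third node of a triple is also the idea behind the covering in [8], which concerns only the support of the slack matrix and does not give a formulation.

### 3.1 | The model

Let $n\ge3$, $Q=\{1,\dots,48\}$ and $L=16\lceil\log_2n\rceil$. A *word* is an element of $Q^L$, and $\eta(\xi,\zeta)$ is the fraction of positions in which the words $\xi$ and $\zeta$ agree. We give each node $i\in N_1$ a *codeword* $\gamma_i$ such that

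$$\eta(\gamma_i,\gamma_j)\le 1/8\qquad i\ne j. \tag{12}$$

Such codewords exist, because two random words violate (12) with probability at most $\binom{L}{L/8}48^{-L/8}\le2^{-L/8}\le n^{-2}$.

We also fix $\lceil12\ln n\rceil$ colourings $\chi:N_1\to\mathbb Z_3$ such that every set of three nodes receives three different colours in at least one of them. Random colourings fail for a given set with probability at most $(7/9)^{12\ln n}<n^{-3}$, so these exist too.

For a word $\xi$, let $e(\xi)$ be the $0/1$ vector indexed by $\{1,\dots,L\}\times Q$ that has its ones at the pairs $(t,\xi_t)$. For each colouring, we give every node $i\in N_1$ a square matrix $U_i$ of free variables, of order $48L$. We omit the colouring from the notation, and read $x_{ij}$ as zero when $(i,j)\notin A$. For all $i,j\in N_1$ with $\chi(j)=\chi(i)+1$ we impose

$$3(x_{ij}+x_{ji})\le2+e(\xi)^{\top}U_j\,e(\gamma_i)-e(\gamma_j)^{\top}U_i\,e(\xi)\qquad \xi\in Q^L. \tag{13}$$

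Writing $d_{ij}=U_je(\gamma_i)-U_i^{\top}e(\gamma_j)$, the right-hand side is $2+\sum_td_{ij}(t,\xi_t)$, which can be minimized one letter at a time. With free variables $\mu_{ij}^t$, constraints (13) are thus equivalent to

$$3(x_{ij}+x_{ji})\le2+\sum_{t=1}^L\mu_{ij}^t, \tag{14}$$

$$\mu_{ij}^t\le d_{ij}(t,a)\qquad 1\le t\le L,\ a\in Q. \tag{15}$$

We denote by $TP$ (triangle potentials) the system (14)–(15), taken over all the colourings.

**Proposition 6** *System $TP$ has $O(n^2\log^2n)$ variables and constraints, and it implies (11).*

**Proof** Each of the $O(\log n)$ colourings contributes $O(nL^2+n^2L)$ variables and $O(n^2L)$ constraints.

Given $S$, choose a colouring and names $i,j,k$ for its nodes such that their colours are $0,1,2$. Add (13) for the pair $(i,j)$ with $\xi=\gamma_k$, for $(j,k)$ with $\xi=\gamma_i$, and for $(k,i)$ with $\xi=\gamma_j$. Each of the terms

$$e(\gamma_j)^{\top}U_ie(\gamma_k),\qquad e(\gamma_k)^{\top}U_je(\gamma_i),\qquad e(\gamma_i)^{\top}U_ke(\gamma_j)$$

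occurs once with each sign. What remains is $3x(S)\le6$. $\square$

### 3.2 | Validity

We must still show that no tree is cut off. Fix a colouring $\chi$ and a spanning arborescence, and let $\pi(w)$ be the parent of $w\in N_1$. Put $\sigma_w=0$ if $\pi(w)$ is the root or has the colour of $w$. Otherwise, let $\sigma_w\in\{1,-1\}$ be congruent to $\chi(w)-\chi(\pi(w))$ modulo $3$.

A *list* $X$ consists of three words, held in three slots indexed by the colours. The *slot of $w$* is slot $\chi(w)$. We write $\eta_w(X)=\eta(\gamma_w,\xi)$, where $\xi$ is the word in that slot. The list obtained by overwriting that slot with $\gamma_w$ is denoted by $X^w$. Going down from the root, we define potentials by

$$\omega_w(X)=\begin{cases}0&\text{if }\sigma_w=0,\\[2pt] \eta_{\pi(w)}(X)\,\bigl(\sigma_w+\omega_{\pi(w)}(X^w)\bigr)&\text{otherwise.}\end{cases} \tag{16}$$

Because slots are overwritten on the way up, distant ancestors are compared with the codewords of their own descendants. By (12) they have little influence, so the potentials stay bounded however deep the tree is.

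**Proposition 7** *The following hold for every $w\in N_1$.*

*(a) The function $\omega_w$ does not depend on the slot of $w$. It is a product of two factors, one for each of the other slots. Each factor has the form $\alpha+\beta\,\eta(\zeta,\xi)$, where $\xi$ is the word in that slot and $\alpha,\beta,\zeta$ are fixed.*

*(b) $|\omega_w(X)|\le3$ for every list $X$.*

*(c) If $\sigma_w=0$, or if the slot of $\pi(w)$ in $X$ holds the codeword of a node other than $\pi(w)$, then $|\omega_w(X)|\le1/2$.*

**Proof** We use induction on the depth of $w$. All three claims are trivial if $\sigma_w=0$, so assume $\sigma_w\ne0$ and let $m=\pi(w)$.

In $\omega_m(X^w)$, the factor for the slot of $w$ is a constant. Hence $\sigma_w+\omega_m(X^w)$ is a factor of the required form for the slot that belongs to neither $w$ nor $m$. Since $\eta_m(X)$ is such a factor for the slot of $m$, (a) follows.

Under the hypothesis of (c), inequality (12) and (b) for $m$ give $|\omega_w(X)|\le\frac18(1+3)=\frac12$.

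For (b), we have $|\omega_w(X)|\le1+|\omega_m(X^w)|$. Let $l=\pi(m)$. If $\sigma_m=0$ or $\chi(l)=\chi(w)$, the last term is at most $1/2$ by (c) for $m$. Otherwise $w$, $m$ and $l$ have three different colours. In $(X^w)^m$, the slots other than that of $l$ hold $\gamma_w$ and $\gamma_m$, and neither $w$ nor $m$ is the parent of $l$. By (c) for $l$,

$$|\omega_m(X^w)|\le1+|\omega_l((X^w)^m)|\le3/2.$$

In both cases $|\omega_w(X)|\le5/2$. $\square$

**Proposition 8** *The incidence vector of every spanning arborescence rooted at $0$, of any depth, extends to a solution of $TP$.*

**Proof** We treat each colouring separately. The constant $1$ and the function $\eta(\zeta,\xi)=e(\zeta)^{\top}e(\xi)/L$ are both linear in $e(\xi)$. By Proposition 7(a), there is then a matrix $U_w$ with $\omega_w(X)=e(\xi)^{\top}U_we(\xi')$, where $\xi$ and $\xi'$ are the words in slots $\chi(w)+1$ and $\chi(w)+2$.

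Fix $i$ and $j$ with $\chi(j)=\chi(i)+1$. Let $X$ hold $\gamma_i$ and $\gamma_j$ in their slots, and an arbitrary word $\xi$ in the third slot. Then $X^i=X^j=X$, and (13) reads

$$3(x_{ij}+x_{ji})\le2+\omega_j(X)-\omega_i(X).$$

If $\pi(j)=i$, then (16) gives $\omega_j(X)=1+\omega_i(X)$. If $\pi(i)=j$, it gives $\omega_i(X)=-1+\omega_j(X)$. In both cases the constraint holds with equality. We now assume that $i$ and $j$ are not adjacent in the tree, and prove that $|\omega_j(X)-\omega_i(X)|\le2$.

Call $w\in\{i,j\}$ *outer* if its parent is a node of the third colour. Proposition 7(c) gives

$$|\omega_w(X)|\le1/2\qquad\text{if $w$ is not outer.} \tag{17}$$

If $w$ is outer, with parent $m$, then $\omega_w(X)=\eta(\gamma_m,\xi)(\sigma_w+\omega_m(X))$, where $\omega_m(X)$ does not depend on $\xi$. Proposition 7(c) for $m$ gives

$$|\sigma_w+\omega_m(X)|\le3/2\qquad\text{if }\pi(m)\notin\{i,j\}. \tag{18}$$

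There are three cases.

- *Both nodes are outer and have the same parent $m$.* Then $\omega_j(X)-\omega_i(X)=\eta(\gamma_m,\xi)(\sigma_j-\sigma_i)$, whose absolute value is at most $2$.

- *One node $w$ is outer, with parent $m$, and $\pi(m)$ is the other node $w'$.* Put $\theta=\eta(\gamma_m,\xi)$ and $b=\omega_{w'}(X^m)$. Applying (16) twice gives $\omega_w(X)=\theta(\sigma_w+\sigma_m+b)$. Since $w$ and $m$ are descendants of $w'$, Proposition 7(c) gives $|b|\le1/2$.

  By Proposition 7(a), $\omega_{w'}(X)=\alpha+\beta\,\eta(\zeta,\xi)$ as a function of $\xi$. As $\eta(\zeta,\xi)$ attains both $0$ and $1$, the coefficient $\beta$ is a difference of two values of this function. If $w'$ is not outer, (17) gives $|\beta|\le1$. If $w'$ is outer, its grandparent is neither $i$ nor $j$, and (18) gives $|\beta|\le3/2$.

  The words $\xi$ and $\gamma_m$ differ in a fraction $1-\theta$ of the positions, so $|\omega_{w'}(X)-b|\le\frac32(1-\theta)$. Therefore
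  $$|\omega_w(X)-\omega_{w'}(X)|\le2\theta+(1-\theta)|b|+\tfrac32(1-\theta)\le2.$$

- *Neither of the above holds.* Then (18) applies to every outer node. If at most one node is outer, $|\omega_i(X)|+|\omega_j(X)|\le\frac32+\frac12=2$. If both are outer, they have distinct parents $m$ and $m'$. The word $\xi$ can agree with both $\gamma_m$ and $\gamma_{m'}$ only where these agree with each other. By (12),
  $$|\omega_i(X)|+|\omega_j(X)|\le\tfrac32\bigl(\eta(\gamma_m,\xi)+\eta(\gamma_{m'},\xi)\bigr)\le\tfrac32\cdot\tfrac98<2.$$

Hence (13) holds, and $\mu_{ij}^t=\min_{a\in Q}d_{ij}(t,a)$ satisfies (14) and (15). $\square$

Adding $TP$ to $sAH$ gives a formulation of the spanning case, of size $O(n^2H+n^2\log^2n)$, that implies all subtour elimination constraints of sizes two and three.

Any undirected spanning tree on $N_1$ can be hung from the root by one arc. Taking $H=n$, Propositions 1, 6 and 8 thus show that the rows of size three of the spanning tree slack matrix have nonnegative rank $O(n^2\log^2n)$.

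The size of $TP$ is optimal up to the factor $\log^2n$ on the complete graph with $H\ge2$. To see this, take the rows $\{1,i,j\}$ with $1<i<j$. Take as columns the trees whose only arc not leaving the root is $(i',j')$, with $1<i'<j'$. The slacks $2-[(i,j)=(i',j')]$ form a nonsingular matrix of order $\binom{n-1}2$, and Proposition 1 applies.

## 4 | CONCLUSIONS

Table 1 summarizes the number of inequalities that a model needs in order to imply each family.

| family | terminals | sets of three nodes | all sets |
|---|---|---|---|
| subtour constraints (5) | $\Omega(n)$ Steiner nodes | $\Theta(n^3)$ | $\Theta(n^3)$ |
| layered graph cuts (7) | arbitrary | $\Theta(n^3H)$ | $\Theta(n^3H)$ |
| subtour constraints (5) | spanning case | $\Omega(n^2)$, $O(n^2\log^2n)$ | $O(n^3)$ |

**TABLE 1** Least number of inequalities, for the complete graph and $3\le H\le n/2$

In the first two rows, the lifting result of [2] reaches the last step at which anything can be saved. A model that implies the constraints on three nodes is already as large, in order of magnitude, as the corresponding multicommodity flow model. The spanning case allows one more step for the subtour constraints, although the constants in $TP$ are too large for practical use.

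Two questions remain. First, our lower bounds concern exact implication, and do not say how closely a smaller model can approximate the resulting bound. Second, we do not know whether the spanning case admits a model of nearly quadratic size for the subtours of size four.

## references

[1] Alon, N., Yuster, R. and Zwick, U. (1995) Color-coding. *Journal of the ACM*, **42**, 844–856.

[2] Fortz, B., Gouveia, L. and Moura, P. (2022) A comparison of node-based and arc-based hop-indexed formulations for the Steiner tree problem with hop constraints. *Networks*, **80**, 178–192.

[3] Goemans, M. X. and Myung, Y.-S. (1993) A catalog of Steiner tree formulations. *Networks*, **23**, 19–28.

[4] Gouveia, L. (1999) Using hop-indexed models for constrained spanning and Steiner tree models. In *Telecommunications Network Planning* (editors: Sansò, B. and Soriano, P.), 21–32. Springer.

[5] Gouveia, L., Simonetti, L. and Uchoa, E. (2011) Modeling hop-constrained and diameter-constrained minimum spanning tree problems as Steiner tree problems over layered graphs. *Mathematical Programming*, **128**, 123–148.

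[6] Jabrayilov, A. (2020) On the hop-constrained Steiner tree problems. arXiv:2007.07405.

[7] Kaibel, V., Pashkovich, K. and Theis, D. O. (2012) Symmetry matters for sizes of extended formulations. *SIAM Journal on Discrete Mathematics*, **26**, 1361–1382.

[8] Khoshkhah, K. and Theis, D. O. (2017) On the combinatorial lower bound for the extension complexity of the spanning tree polytope. arXiv:1702.01424.

[9] Kushilevitz, E. and Nisan, N. (1997) *Communication Complexity*. Cambridge University Press.

[10] Martin, R. K. (1991) Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters*, **10**, 119–128.

[11] Miller, C. E., Tucker, A. W. and Zemlin, R. A. (1960) Integer programming formulation of traveling salesman problems. *Journal of the ACM*, **7**, 326–329.

[12] Pelleriti, N. and Pokutta, S. (2026) A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834. First version (December 9, 2026): A superquadratic lower bound on the extension complexity of the spanning tree polytope.

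[13] Pokutta, S. (2026) (Approximate) symmetric extension complexity of the spanning tree polytope. arXiv:2606.17017.

[14] Sinnl, M. and Ljubić, I. (2016) A node-based layered graph approach for the Steiner tree problem with revenues, budget and hop-constraints. *Mathematical Programming Computation*, **8**, 461–490.

[15] Wong, R. T. (1984) A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming*, **28**, 271–287.

[16] Yannakakis, M. (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, **43**, 441–466.
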